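# Online Learning in Betting Markets: A Short Proof of Convergence

Claude

*Autonomous unpublished manuscript*

## Abstract

Zhu, Soen, Cheung and Xie (2024) showed that a bookmaker who updates prices by stochastic approximation converges almost surely to a local maximum of the profit. Their proof quotes three general theorems on stochastic approximation. We give a short proof, under weaker assumptions, that quotes only $L^2$ martingale convergence and Lévy's zero–one law. The key observation is that convergence to a local minimum would force the tails of one explicit martingale to be non-positive, which their moments rule out.

We also revisit the accompanying rates. The claimed $O(T^{-1/2})$ bound on the expected profit gap does not follow from the assumptions that give convergence, and we exhibit counterexamples. With non-degenerate critical points and a mild tail condition, we prove the stronger bound $O(1/T)$.

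## 1 Introduction

A pricing rule that reacts to every bet is useful only if it settles at good prices. When the profit is not concave, three things can go wrong. The prices may oscillate forever, they may drift to the boundary where nobody bets, or they may settle at a local minimum. The main convergence theorem of Zhu et al. (2024, Theorem 4.3) excludes all three for their online algorithm, and their rate against the worst local maximum is built on it. We ask two questions. How little theory does this theorem need? And what rate does the algorithm achieve?

**Related work.** Later work on online bookmaking treats adversarial bettors (Bhatt et al., 2025; Tal & Sabag, 2025), and the original proof is the only one we know for this algorithm. It uses five lemmas to check the hypotheses of three quoted results: a Lyapunov convergence theorem, Pemantle's (1990) theorem on unstable interior points, and Renlund's (2010, Theorem 3) theorem on unstable boundary points.

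The hardest part is avoiding unstable interior points. The simplest argument we know has two stages (Pemantle, 2007, Theorem 2.9; in full in Renlund, 2010, Theorem 2). A first stopping time shows that the process leaves a shrinking window around the point. A second shows that it has a fair chance of never returning. Lévy's law then finishes the proof. General step sizes are covered by Tarrès (2000) and by Raimond & Tarrès (2023, Theorem 2.2.1), whose theorem contains the *statement* of our Step 3. The pathwise method of Qiu et al. (2026) needs a random initial point and continuous update maps, neither of which is available here.

Several of our ingredients are borrowed:

- The crossing argument in Step 2 is classical (Hill et al., 1980; Pemantle, 2007, Lemma 2.6).
- Step 3 starts from the discrete Tanaka inequality, bounds a first moment by Hölder's inequality in the usual way, and ends with Lévy's law as Pemantle does.
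- Brandière & Duflo (1996) used martingale tails to treat linearly unstable points. Renlund (2010, Lemma 6) uses a mean-zero and Cauchy–Schwarz estimate like ours within his second stage.
- Our local rate follows the scheme of Chung (1954) and Mertikopoulos et al. (2020).

**Our contributions.** Our main contribution is the proof of Theorem 3.1, given in full in Appendix A. It makes two simplifications. First, in the coordinate $-\log(1-a)$, the argument for convergence also excludes the boundary, so no boundary theorem is needed. Second, one moment inequality replaces the two-stage escape argument. We have not seen this shortcut elsewhere. The proof has no stopping times, shrinking windows or couplings, and it does not use the particular form of the step sizes.

Our second set of results concerns rates (Table 1). The convergence proof does not depend on them.

*Table 1. The guarantees under unfair odds.*

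| Zhu et al. (2024) | This paper | Added assumptions |
|---|---|---|
| Theorem 4.3: almost sure convergence | Theorem 3.1: same conclusion, general step sizes | None |
| Theorem 4.5: conditional gap $O(T^{-1/2})$ | Theorem 3.2: $O(1/T)$ | Non-degenerate maxima |
| Theorem 4.4: expected gap $O(T^{-1/2})$ | Theorem 3.3: $O(1/T)$ | Non-degenerate critical points and a tail condition; neither can be dropped (Proposition 3.4) |

## 2 Betting Markets

We use the model of Zhu et al. (2024). There are two complementary outcomes, A and B. The bookmaker gives A probability $g\in(0,1)$ and posts prices $a,b$ with $a+b\ge1$.

Bettor $t$ has wealth $w_t$, belief $p_t$ in A, and belief $q_t=1-p_t$ in B. Following the Kelly rule, they stake $v_t=w_t(p_t-a)/(1-a)$ on A if $p_t>a$, stake $v_t=w_t(q_t-b)/(1-b)$ on B if $q_t>b$, and otherwise abstain.

The beliefs are distributed as a random variable $p$ with density $f$, and we write $\bar F(x)=\mathbb P(p>x)$. The expected profit per unit of wealth is

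$$
u(a,b)=U(a)+\tilde U(b),\qquad U(x)=\frac{x-g}{x(1-x)}\,\mathbb E(p-x)_+ .
$$

A tilde always denotes the mirror image, obtained by replacing $(g,p)$ with $(1-g,1-p)$. Define

$$
D(x)=(x-g)^2+g(1-g),\qquad G(x)=\frac{x(1-x)(x-g)}{D(x)},
$$

$$
\Upsilon(x)=x+G(x)-\mathbb E[p\mid p>x],\qquad H(x)=\mathbb E(p-x)_+-G(x)\bar F(x)=-\bar F(x)\Upsilon(x).
$$

**Lemma 2.1.** *Suppose that $f$ has support $[0,1]$. Then $H$ is continuous on $(0,1)$ and positive on $(0,g]$, and*

$$
U'(x)=\frac{D(x)}{x^2(1-x)^2}\,H(x).
$$

*If $H$ has finitely many roots, then $H<0$ near $1$.*

The functions $H$ and $\Upsilon$ have the same roots in $(0,1)$. Call a root *stable* if $H$ passes there from positive to negative, and *unstable* if it passes from negative to positive. By Lemma 2.1, these are strict local maxima and minima of $U$, respectively. A root is *simple* if $\Upsilon'\neq0$ there.

## 3 Online Learning under Unfair Odds

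**Setting.** Let $\mathcal F_t$ be the history before bettor $t$ arrives, and write $\mathbb E_t=\mathbb E[\,\cdot\mid\mathcal F_t]$. The belief $p_t$ is independent of $\mathcal F_t$. As in the original proof, the bookmaker's wealth estimate $\overline W_t>0$ is unbiased, meaning $\mathbb E[w_t\mid\mathcal F_t,p_t]=\overline W_t$, and the initial prices are fixed with $a_1\in[g,1)$ and $b_1\in[1-g,1)$.

**Stochastic approximation.** After a bet on A, the algorithm estimates the bettor's belief and updates the price of A:

$$
\hat p_t=a_t+(1-a_t)\frac{v_t}{\overline W_t},\qquad a_{t+1}=a_t-\eta_{t+1}\big(a_t+G(a_t)-\hat p_t\big).
$$

After a bet on B, it applies the mirror update to $b_t$. A price that receives no bet is unchanged. (For B, the original displays print $G$ and a conditional mean of $p$. We use $\tilde G$ and $1-p$, as their symmetry argument requires.)

**Convergence.** The following theorem contains Theorem 4.3 of Zhu et al. (2024).

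**Theorem 3.1.** *Suppose that*

- *(A1) the density $f$ has support $[0,1]$;*
- *(A2) $v_t\le\overline W_t$ for all $t$;*
- *(A3) $\Upsilon$ and $\tilde\Upsilon$ have finitely many roots in $(0,1)$;*
- *(A4) they change sign at each of these roots.*

*Let the step sizes be deterministic, with $0<\eta_t\le2g(1-g)$, $\sum_t\eta_t=\infty$ and $\sum_t\eta_t^2<\infty$. Then $(a_t,b_t)$ converges almost surely to a strict local maximiser of $u$. In particular, this holds for $\eta_t=\gamma/(t+m)$ with any $\gamma>0$ and any $m\ge\gamma/(2g(1-g))$.*

The original statement also requires $f$ to be differentiable and $\gamma$ to be large. Its fourth assumption is printed as $\Upsilon(z)(z-r)<0$ near each root $r$. Read literally, this makes every critical point a minimum, which is impossible. Its stated purpose is to exclude critical points that are neither maxima nor minima, and that is exactly (A4). Assumption (A4) follows from the printed inequality, from its reverse, and from the authors' alternative condition that all roots be simple. Theorem 3.1 therefore covers each of these readings.

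The proof in Appendix A has three steps. Step 1 shows that the price has drift $H$ and that its increments are at most proportional to $1-a_t$. Step 2 deduces that it converges to an interior root. Step 3 excludes the unstable roots.

**Regret.** From now on, assume (A1)–(A4), let $f$ be continuous, and take $\eta_t=\gamma/(t+m)$ with $m\ge\gamma/(2g(1-g))$. The local maximisers of $u$ are the pairs of stable roots. Let $(a^\sharp,b^\sharp)$ be one with the least profit. For a bounded deterministic sequence $(\overline W_t)$, the stochastic regret is

$$
\mathrm{Regret}(T,a,b)=\sum_{t\le T}\overline W_t\,\big(u(a,b)-u(a_t,b_t)\big).
$$

**Theorem 3.2.** *Suppose that the stable roots are simple and $\gamma$ is sufficiently large.*

1. *Let $(a^\flat,b^\flat)$ be a local maximiser and let $\delta\in(0,1)$. This point has neighbourhoods $\mathcal U_1,\mathcal U$ with the following property. If $(a_1,b_1)\in\mathcal U_1$ and $m$ is sufficiently large, then the event $\Omega_{\mathcal U}=\{(a_t,b_t)\in\mathcal U\text{ for all }t\}$ has probability at least $1-\delta$, and*
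$$
\mathbb E\big[\,|u(a^\flat,b^\flat)-u(a_T,b_T)|\ \big|\ \Omega_{\mathcal U}\big]=O(1/T).
$$
2. *From any initial prices, almost surely $\mathrm{Regret}(T,a^\sharp,b^\sharp)\le O(\log^2T)$, with a random constant.*

The original proofs also use simplicity of the stable roots, through the quadratic bound in their Appendix L. An unconditional bound in expectation must also control rare visits to high prices, where bets are scarce. We use the following condition, for some $\beta\in(0,1)$:

$$
\min\{|H(x)|,|\tilde H(x)|\}\ge\exp\big(-(1-x)^{-\beta}\big)\quad\text{for all $x$ near $1$.}\tag{T}
$$

If $f(x)\asymp(1-x)^k$ near $1$, then $|H(x)|\asymp(1-x)^{k+2}$. So (T) holds whenever $f$ is positive, or vanishes like a power, at each endpoint.

**Theorem 3.3.** *Suppose that all roots are simple, (T) holds, and $\gamma$ is sufficiently large. Then*

$$
\mathbb E\,u(a_T,b_T)\ge u(a^\sharp,b^\sharp)-O(1/T),\qquad\text{and hence}\qquad\mathbb E\,\mathrm{Regret}(T,a^\sharp,b^\sharp)\le O(\log T).
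$$

For large $T$, this implies the bound $7L_uT^{-1/2}$ of Zhu et al. (2024, Theorem 4.4). We do not prove that bound under (A1)–(A4) alone, because it is false there. The original argument treats the random time after which the prices stay near their limit as a constant.

**Proposition 3.4.** *Let $g=1/2$ and $w_t=\overline W_t=1$. In each case below there is a differentiable density, satisfying (A1)–(A4) with a single root on each side, such that for all admissible $\gamma,m$,*

$$
u(a^\sharp,b^\sharp)-\mathbb E\,u(a_T,b_T)\ge T^{-o(1)}.
$$

1. *The roots are simple, and (T) holds with any prescribed exponent greater than $1$ in place of $\beta$.*
2. *The density is positive on $[0,1]$, the roots are not simple, and $a_1\ne a^\sharp$.*

## 4 Conclusion

Almost sure convergence of the pricing algorithm follows from a change of variable and a moment inequality. The expected profit is more delicate, since it also depends on how flat the profit is at its critical points and on how rare extreme beliefs are. Questions left open include (i) the borderline exponent $\beta=1$ in (T), and (ii) whether the argument of Step 3 extends to markets with more than two outcomes.

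## A Proofs of Lemma 2.1 and Theorem 3.1

By symmetry, all appendices treat only the price $a_t$. We use two textbook facts (Williams, 1991, Chapters 12 and 14):

- A martingale bounded in $L^2$ converges almost surely and in $L^2$.
- (Lévy's zero–one law.) If $\Gamma\in\sigma(\bigcup_n\mathcal F_n)$, then $\mathbb P(\Gamma\mid\mathcal F_n)\to\mathbf 1_\Gamma$ almost surely.

*Proof of Lemma 2.1.* The function $H$ is continuous because $\bar F$ is, and it is positive on $(0,g]$ because $G\le0$ there. The factor $k(x)=\frac{x-g}{x(1-x)}$ satisfies $k'=D/(x^2(1-x)^2)$ and $k=Gk'$, while $\mathbb E(p-x)_+$ has derivative $-\bar F(x)$. Hence $U'=k'H$.

On $(g,1)$ we have $0<U\le\bar F$, so $U(x)\to0$ as $x\to1$, and $U$ cannot be increasing near $1$. Beyond its last root $H$ has constant sign, which must therefore be negative. ∎

### A.I Step 1: Drift and noise

Write the update as

$$
a_{t+1}=a_t+\eta_{t+1}Y_t,\qquad Y_t=\mathbf 1\{p_t>a_t\}\big(\hat p_t-a_t-G(a_t)\big).
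$$

Since $D\ge g(1-g)$, for $x\in[g,1)$ we have

$$
0\le G(x)\le\frac{x-g}{4g(1-g)},\qquad 1-x-G(x)=\frac{g(1-x)^2}{D(x)}>0.\tag{1}
$$

Suppose that $a_t\in[g,1)$. By (A2), $\hat p_t\in[a_t,1]$ after a bet on A. So, with or without a bet,

$$
Y_t\in\big[-G(a_t),\ 1-a_t-G(a_t)\big].\tag{2}
$$

This interval contains $0$ and has length $1-a_t$. As $\eta_{t+1}\le2g(1-g)\le\frac12$, we get $a_{t+1}\ge g$ and $1-a_{t+1}\ge(1-a_t)/2$. By induction, $a_t\in[g,1)$ and $b_t\in[1-g,1)$ for all $t$. In particular, $a_t+b_t\ge1$ throughout.

On $\{p_t>a_t\}$, the Kelly rule gives $\hat p_t-a_t=(p_t-a_t)w_t/\overline W_t$. Thus

$$
\mathbb E[Y_t\mid\mathcal F_t,p_t]=\mathbf 1\{p_t>a_t\}\big(p_t-a_t-G(a_t)\big),
$$

and $\mathbb E_tY_t=H(a_t)$. Put $\xi_t=Y_t-H(a_t)$. By (2) and conditional Jensen,

$$
|Y_t|,\,|\xi_t|\le1-a_t,\qquad\mathbb E_t\xi_t=0,\qquad\mathbb E_t\xi_t^2\ge\nu(a_t),\tag{3}
$$

where $\nu(x)=\operatorname{Var}\big(\mathbf 1\{p>x\}(p-x-G(x))\big)$. By (A1), $\nu$ is continuous and positive on $[g,1)$.

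### A.II Step 2: Convergence to an interior root

Let $z_t=-\log(1-a_t)$. For $|s|\le\frac12$ we have $|\log(1-s)+s|\le s^2$. Taking $s=\eta_{t+1}Y_t/(1-a_t)$ gives

$$
z_{t+1}-z_t=\eta_{t+1}\frac{H(a_t)}{1-a_t}+\eta_{t+1}\frac{\xi_t}{1-a_t}+\theta_t,\qquad|\theta_t|\le\eta_{t+1}^2 .
$$

By (3), the middle terms are martingale differences bounded by $\eta_{t+1}$, so their series converges almost surely. Therefore, almost surely,

$$
z_t=\sum_{k<t}\eta_{k+1}\frac{H(a_k)}{1-a_k}+e_t,\qquad\text{where $e_t$ has a finite limit.}\tag{4}
$$

Suppose that $\liminf z_t<\limsup z_t$. By (A3), strictly between these values there is an interval, of length $\ell>0$ say, on which $H(1-e^{-z})$ has constant sign. The sequence $z_t$ crosses it infinitely often in both directions, with steps tending to $0$. So there are arbitrarily late periods during which $z_t$ stays in the interval and moves by at least $\ell/2$ against the sign of $H$. By (4), $e_t$ changes by at least $\ell/2$ during each of them, a contradiction.

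Hence $a_t\to a_\infty\in[g,1]$. If $a_\infty=1$, then $z_t\to+\infty$, whereas the sum in (4) is eventually decreasing by Lemma 2.1. So $a_\infty<1$, and the sum in (4) converges. Since $\sum_t\eta_t=\infty$, this forces $H(a_\infty)=0$.

### A.III Step 3: Non-convergence to unstable roots

Let $r$ be an unstable root. Choose a compact neighbourhood $J\subset(g,1)$ of $r$ on which $(x-r)H(x)\ge0$, and let $\sigma^2=\min_J\nu>0$. It suffices to show that, for each $N$, the event

$$
\Gamma=\{a_t\in J\text{ for all }t\ge N,\ \text{and }a_t\to r\}
$$

has probability zero.

Let $s_t=1$ if $a_t\ge r$, and $s_t=-1$ otherwise. When $a_t\in J$ we have $s_tH(a_t)\ge0$, so

$$
|a_{t+1}-r|\ \ge\ s_t(a_{t+1}-r)\ \ge\ |a_t-r|+\eta_{t+1}s_t\xi_t.\tag{5}
$$

Fix $n\ge N$ and consider the normalised martingale tail

$$
R=\sum_{t\ge n}\lambda_ts_t\xi_t,\qquad\lambda_t=\eta_{t+1}\Big(\sum_{k\ge n}\eta_{k+1}^2\Big)^{-1/2}.
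$$

Summing (5) over $t\ge n$ shows that **$R\le0$ on $\Gamma$**.

Let $\pi_n=\mathbb P(\Gamma\mid\mathcal F_n)$. Since $\sum_{t\ge n}\lambda_t^2=1$, (3) gives

$$
\mathbb E_nR=0,\qquad\sigma^2\pi_n\le\mathbb E_nR^2\le1,\qquad\mathbb E_nR^4\le11.
$$

The lower bound on the second moment holds because $\mathbb E_n\xi_t^2\ge\sigma^2\,\mathbb P(a_t\in J\mid\mathcal F_n)\ge\sigma^2\pi_n$. For the fourth moment, let $S$ be the sum of the terms before time $t$. Expanding gives $\mathbb E_t(S+\lambda_ts_t\xi_t)^4\le S^4+8\lambda_t^2S^2+3\lambda_t^4$. As $\mathbb E_nS^2\le1$, each term adds at most $11\lambda_t^2$ to the fourth moment, and Fatou's lemma applies.

Now $R$ has conditional mean zero and its positive part vanishes on $\Gamma$. By Cauchy–Schwarz,

$$
\mathbb E_n|R|=2\,\mathbb E_n[R_+\mathbf 1_{\Gamma^c}]\le2\sqrt{1-\pi_n}.
$$

Hölder's inequality then yields

$$
(\sigma^2\pi_n)^3\le(\mathbb E_nR^2)^3\le(\mathbb E_n|R|)^2\,\mathbb E_nR^4\le44\,(1-\pi_n).
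$$

So $\pi_n$ cannot tend to $1$, and Lévy's law gives $\mathbb P(\Gamma)=0$.

By (A3) and (A4), $a_\infty$ is almost surely a stable root, and hence a strict local maximiser of $U$. The same holds for $b_\infty$ and $\tilde U$. Since $u(a,b)=U(a)+\tilde U(b)$, Theorem 3.1 follows. ∎

## B Proof of Theorem 3.2

We use a special case of Chung's lemma. For finite $d_t\ge0$,

$$
d_{t+1}\le(1-2/t)\,d_t+C/t^2\ \text{ for all large }t\quad\Longrightarrow\quad d_t=O(1/t).\tag{6}
$$

Indeed, if $d_t\le M/t$ with $M\ge C$ and $t\ge2$, then $d_{t+1}\le M/t-M/t^2\le M/(t+1)$.

Let $r$ be a stable root. Since $H'(r)<0$, there are $c,C,\rho>0$ such that, on $J=[r-\rho,r+\rho]$,

$$
(x-r)H(x)\le-c(x-r)^2,\qquad0\le U(r)-U(x)\le C(x-r)^2.\tag{7}
$$

Whenever $a_t\in J$, it follows that

$$
\mathbb E_t(a_{t+1}-r)^2\le(1-2c\eta_{t+1})(a_t-r)^2+\eta_{t+1}^2.\tag{8}
$$

Fix $n$ and put $d_t=\mathbb E\big[(a_t-r)^2\,\mathbf 1\{a_n,\dots,a_t\in J\}\big]$. If $c\gamma>1$, then (8) and (6) give $d_t=O(1/t)$.

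*Part 1.* Take $r=a^\flat$ and $n=1$. Summing (8) up to the first exit from $J$ gives

$$
\rho^2\,\mathbb P(a_t\text{ ever leaves }J)\le(a_1-r)^2+\gamma^2/m.
$$

The right side is at most $\rho^2\delta/2$ when $a_1$ is close to $r$ and $m$ is large. Taking $\mathcal U=J\times\tilde J$ gives $\mathbb P(\Omega_{\mathcal U})\ge1-\delta$. By (7), the conditional gap is at most $C(d_T+\tilde d_T)/(1-\delta)=O(1/T)$.

*Part 2.* We have $\sum_{t>n}d_t/\log^2t<\infty$. So, on the event $\{a_t\in J\text{ for all }t\ge n\}$, the series $\sum_{t>n}(a_t-r)^2/\log^2t$ is almost surely finite. There (7) gives $\sum_{t\le T}|U(r)-U(a_t)|=O(\log^2T)$. By Theorem 3.1, these countably many events, indexed by $n$ and $r$, cover almost every outcome. The limiting prices earn at least $u(a^\sharp,b^\sharp)$, which proves the claim. ∎

## C Proof of Theorem 3.3

Let $\Phi(x)=\exp((1-x)^{-\beta})$. By Lemma 2.1, stable and unstable roots alternate, and the first and last are stable. Call the last one $r^*$. By monotone interpolation we can choose $V\ge0$ on $[g,1)$, of class $C^2$ away from the unstable roots, with $V'H<0$ away from all roots and

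$$
V(x)=\begin{cases}(x-r)^2&\text{near a stable root }r,\\(x-r)^{-2}&\text{near an unstable root }r,\\e^{\Phi(x)}&\text{near }1.\end{cases}
$$

Remove the poles by setting $V_\varepsilon=V/(1+\varepsilon V)$ on $[g,r^*]$ and $V_\varepsilon=V$ on $[r^*,1)$. This function is $C^2$, and it equals $1/((x-r)^2+\varepsilon)$ near an unstable root $r$.

Choose $\kappa\in(0,1]$ such that $(x-r)H(x)\ge\kappa(x-r)^2$ and $\nu(x)\ge\kappa$ near every unstable root. Write $K=16/\kappa$, $\eta=\eta_{t+1}$ and $\varepsilon=K\eta$. We claim that there are $c,C>0$, independent of $\gamma$ and $m$, such that after some deterministic time,

$$
\mathbb E_tV_\varepsilon(a_{t+1})\le(1-c\eta)V_\varepsilon(a_t)+C\eta^2.\tag{9}
$$

Fix open neighbourhoods of the unstable roots and of $1$, so small that the explicit formulas for $V$ still apply after one late step from them. There are three cases.

*Near an unstable root $r$.* Put $y=a_t-r$, $S=y^2+K\eta$ and $\Delta=2\eta yY_t+\eta^2Y_t^2$. Then $|\Delta|\le S/2$, so

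$$
V_\varepsilon(a_{t+1})=\frac1{S+\Delta}\le\frac1S-\frac{\Delta-2\Delta^2/S}{S^2}.
$$

We have $\mathbb E_t\Delta\ge\kappa\eta(2y^2+\eta)$. Since $S\ge K\eta$, we also have $2\Delta^2/S\le\kappa\eta(y^2+\eta^2/4)$. Therefore

$$
\mathbb E_t[\Delta-2\Delta^2/S]\ge\kappa\eta(y^2+\eta/2)\ge\frac{\kappa}{2K}\,\eta S,
$$

which gives (9).

*Near $1$.* By (1), (2) and $1-a_{t+1}\ge(1-a_t)/2$, at every time

$$
\frac1{1-a_{t+1}}-\frac1{1-a_t}=\frac{\eta_{t+1}Y_t}{(1-a_t)(1-a_{t+1})}\le\frac{2\eta_{t+1}}{1-g}.\tag{10}
$$

So $1/(1-a_t)=O(\log t)$, with a deterministic constant. Since $\beta<1$, for large $t$ we have $\Phi',\Phi''\le t^{1/4}$ between $a_t$ and $a_{t+1}$, and hence $V''\le3\sqrt t\,V(a_t)$ there. Condition (T) gives $V'H\le-V$ near $1$. Taylor's formula now yields

$$
\mathbb E_tV(a_{t+1})\le\big(1-\eta+\tfrac32\eta^2\sqrt t\big)V(a_t)\le(1-\eta/2)V(a_t).
$$

*Elsewhere.* The remaining set is compact. By (7) and $V'H<0$, we have $V'H\le-2cV$ on it for some $c>0$. So $V_\varepsilon'H\le-cV_\varepsilon$ for small $\varepsilon$. On a neighbourhood of this set, $V_\varepsilon''$ is bounded uniformly in $\varepsilon\le1$, and Taylor's formula gives (9).

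Now let $d_t=\mathbb E\,V_{K\eta_{t+1}}(a_t)$, which is finite by (10). We have

$$
V_{K\eta_{t+2}}\le\frac{\eta_{t+1}}{\eta_{t+2}}\,V_{K\eta_{t+1}}\le(1+1/t)\,V_{K\eta_{t+1}}.
$$

If $c\gamma>3$, then (9) and (6) give $d_t=O(1/t)$. Finally, for some $C'$ and all $\varepsilon\le1$,

$$
\min_{r\text{ stable}}U(r)-U(x)\le C'\min\{V(x),1\}\le2C'V_\varepsilon(x).
$$

The first inequality holds near the stable roots by (7), and elsewhere because $0\le U\le1$ and $V$ is bounded away from $0$. Take expectations at $x=a_T$ and add the mirror bound. ∎

## D Proof of Proposition 3.4

Both densities are symmetric about $1/2$. With a single root on each side, $(a^\sharp,b^\sharp)$ is the global maximiser, so the profit gap is never negative. It is therefore enough to find an event of probability $T^{-o(1)}$ on which the gap is at least $T^{-o(1)}$.

### D.I Thin tails

Take $\theta>1$ smaller than the prescribed exponent, and set

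$$
\bar F(1-y)=\tfrac12\exp\big\{(1+1/\theta)\big(1-(2y)^{-\theta}\big)\big\},\qquad0<y\le\tfrac12 .
$$

The density is positive on $(0,1)$ and flat at the endpoints. Its one-sided derivatives at $1/2$ vanish, so it is differentiable. By (1),

$$
\frac{\Upsilon(1-y)}y=1-\frac1{2y+1/y-2}-\int_0^1\exp\big\{-(1+1/\theta)(2y)^{-\theta}(s^{-\theta}-1)\big\}\,ds.
$$

The right side has negative derivative in $y$, tends to $1$ as $y\to0$, and is negative at $y=1/2$. So there is exactly one root, and it is simple. Also $|H(1-y)|\sim y\bar F(1-y)$, which gives (T) with every exponent above $\theta$.

Fix $\alpha\in(1/\theta,1)$ and let $y=(\log\log T)^{-\alpha}$. If $1-a_t\ge y$ and $p_t\ge1-y^2/2$, then (1) and $D\le\frac12$ give $Y_t\ge(1-a_t)^2/2$. By the identity in (10), $1/(1-a_t)$ then increases by at least $\eta_{t+1}/2$. So an initial run of $n=e^{O(1/y)}=(\log T)^{o(1)}$ such bettors brings the price into $[1-y,1)$. This run has probability

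$$
\bar F(1-y^2/2)^n=\exp\big(-(\log T)^{o(1)}\big)=T^{-o(1)}.
$$

While the price is at least $1-2y$, only bettors with $p_t>1-2y$ move it, each by at most $\eta_{t+1}$. Condition on the history at the first visit to $[1-y,1)$. By Markov's inequality, the probability of then falling below $1-2y$ by time $T$ is at most

$$
y^{-1}\bar F(1-2y)\sum_{t\le T}\eta_t,
$$

which tends to $0$ because $\alpha\theta>1$. Hence $a_T\ge1-2y$ with probability at least $T^{-o(1)}$. On that event $U(a_T)\le\bar F(1-2y)\to0$, so the gap is bounded below by a positive constant. ∎

### D.II A flat maximum

The uniform density has $\Upsilon_0(x)=G(x)-(1-x)/2$, with a single simple root $r=1/\sqrt2$. For small $\delta>0$, choose a smooth $\chi$ with $0\le\chi'\le1+\delta$, such that $\chi(s)=s^5$ near $0$ and $\chi(s)=s$ for $|s|\ge\delta$.

Let $\mu=G-\chi(\Upsilon_0)$ on $[0.6,0.8]$, and $\mu(x)=(1-x)/2$ on the rest of $[1/2,1)$. For small $\delta$, the function $\mu$ is smooth and positive. Moreover $1+\mu'>0$, because on $[0.6,0.8]$ we have $1+G'>0$ and $1+\mu'=(1-\chi')(1+G')+\chi'/2$. Define

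$$
\bar F(x)=\tfrac12\exp\Big(-\int_{1/2}^x\frac{1+\mu'(s)}{\mu(s)}\,ds\Big).
$$

The density is smooth and positive, and it is constant near $1/2$ and near $1$. Since $(\mu\bar F)'=-\bar F$ and $\mu\bar F\to0$ at $1$, we have $\mathbb E[p-x\mid p>x]=\mu(x)$. So $\Upsilon=G-\mu$ has the single root $r$, of order five. Consequently $|H(x)|\le C|x-r|^5$ and $U(r)-U(x)\ge c(x-r)^6$.

Let $y=(\log T)^{-1/3}$ and $n=\lceil(\log T)^{3/4}\rceil$, with $T$ so large that $|a_1-r|>2y$. With probability at least $2^{-n}$, none of the first $n$ bettors bets on A. Given this, Kolmogorov's maximal inequality shows that, with probability at least $3/4$, all partial sums of $\sum_{t>n}\eta_{t+1}\xi_t$ are at most $2\gamma/\sqrt n$ in absolute value.

On that event the price cannot cross the band $y\le|x-r|\le2y$ by time $T$. Inside the band the drift contributes $O(y^5\log T)$, while the noise and the entry step contribute $O(n^{-1/2})$, and both are $o(y)$. The expected gap is therefore at least $\frac34\,2^{-n}c\,y^6=T^{-o(1)}$. ∎
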